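\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\bbS}{\mathbb S}
\newcommand{\bbR}{\mathbb R}
\newcommand{\pdiag}{\mathrm P_{\rm diag}}
\newcommand{\poff}{\mathrm P_{\rm diag}^{\perp}}
\newcommand{\aex}{\alpha_{\rm ex}}
\newcommand{\asta}{\alpha_{\rm st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\title{{\Large\bf On the Price of a Negative Eigenvalue}\\
\large\textsc{Sharp Thresholds between Soft-Impute\\ and Minimum Trace Factor Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
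\maketitle

\begin{abstract}
Heteroskedastic noise corrupts the diagonal of a covariance matrix, and convex programs can fill it back in. Relaxed minimum trace factor analysis (MTFA) forbids negative eigenvalues, while Soft-Impute penalizes them like positive ones. We ask what a negative eigenvalue should cost. For every price ratio $\theta\ge1$ we find two sharp coherence thresholds. The threshold for exact recovery is $4\theta/(\theta+2)^2$ up to $\theta=2$, and $1/2$ afterwards. The threshold for a dimension-free $\sin\Theta$ theorem, valid for every tuning parameter, is $(\sqrt{4\theta+1}-1)/(2\theta+2)$. The unique best price is therefore $\theta=2$, with thresholds $1/2$ and $1/3$. It gives a tuning-free estimator that attains the minimax rate of Gaussian heteroskedastic PCA at any condition number. We also show that $\sqrt2-1$ is the sharp constant for nuclear norm completion with arbitrarily placed missing entries.
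\end{abstract}

\section{Introduction}

Factor analysis seeks a low rank matrix $L$ from an input
\begin{equation}\label{model}
\Sigma=L+D+W ,
\end{equation}
where $D$ is diagonal and $W$ is a symmetric perturbation. Since $D$ is arbitrary, only the off-diagonal entries are informative. Write $\bbS^p$ for the real symmetric $p\times p$ matrices and $\bbS^p_+$ for the positive semi-definite ones. Let $\pdiag(X)$ and $\poff(X)$ be the diagonal and off-diagonal parts of $X$. Minimum trace factor analysis (MTFA), due to Ledermann \cite{Led}, solves
\[
\minimize_{X\in\bbS^p_+}\ \tr X\quad\text{s.t.}\quad\poff(X)=\poff(\Sigma).
\]
Let $L$ have rank $r\geq 1$, let the columns of $U$ be an orthonormal basis of its range, and put $P=UU^\top$ and $R=I-P$. The \emph{coherence} of $L$ is
\[
\hbar=\max_i P_{ii}=\norm U_{2,\infty}^2 .
\]

\begin{prop}[{\cite[Theorem 4.2]{SCPW}}]\label{scpw}
If $W=0$, $L\in\bbS^p_+$ and $\hbar<1/2$, then MTFA returns $L$. The constant $1/2$ cannot be raised.
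\end{prop}

To accommodate noise, Li and Shkolnik \cite{LS} relax the equality constraint and minimize
\[
\tau\norm X_*+\tfrac12\norm{\poff(\Sigma-X)}_F^2
\]
over $\bbS^p_+$. They observe that without the semi-definite constraint this is Soft-Impute \cite{MHT} with a missing diagonal. They attribute the occasionally weaker performance of Soft-Impute in their simulations to that difference, and leave a subspace recovery theorem for it to future work.

This raises a quantitative question. Soft-Impute charges a negative eigenvalue as much as a positive one, and relaxed MTFA charges infinitely more. \emph{What should a negative eigenvalue cost?} We show that, judged by the coherence a method tolerates, it should cost exactly twice as much as a positive one.

\subsection{Motivating examples}\label{examples}

\emph{An equal price is too low.} Let $V\in\bbR^{3\times2}$ have orthonormal columns perpendicular to $(1,1,1)$, and set
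\[
U=\begin{pmatrix}\sqrt{0.7}\,V\\ \sqrt{0.3}\,I_2\end{pmatrix},\qquad L=UU^\top,\qquad H=\diag(-0.7,-0.7,-0.7,0.3,0.3).
\]
Here $\hbar=7/15<1/2$, so MTFA recovers $L$. However, $\norm{L+tH}_*=2-t/10+o(t)$ as $t\downarrow0$, by \eqref{gex} below. Nuclear norm minimization therefore misses $L$ even without noise.

\emph{An infinite price is too high.} Let $L=uu^\top$, where $u$ is a flat unit vector on the first $k\ge3$ coordinates. Let $W=\varepsilon(e_{k+1}v^\top+ve_{k+1}^\top)$, where $v$ is a flat unit vector on $n$ further coordinates. Then $\hbar=1/k$ and $\norm W=\varepsilon$. MTFA splits into two blocks and returns $uu^\top$ on the first. On the second it minimizes $x_0+\dots+x_n$ subject to $x_i>0$ and $x_0\ge\sum_{i\geq1}\varepsilon^2/(nx_i)$. The solution has $x_0=\varepsilon\sqrt n$. For $n>\varepsilon^{-2}$, the leading eigenvector of the output is thus orthogonal to $u$.

Relaxed MTFA tends to MTFA as $\tau\to0$ \cite[Theorem 9]{LS}, so it inherits this failure for small $\tau$. In particular, the $\sin\Theta$ bound in \cite[Theorem 10]{LS} needs a further hypothesis, such as a lower bound on $\tau$. We do not use that bound.

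\subsection{Contributions}

\begin{itemize}
\item {\bf Two sharp thresholds for every price.} We determine the largest coherence that guarantees exact recovery (Theorem \ref{exact}) and a $\sin\Theta$ theorem (Theorem \ref{stable}). The two differ. In between, a matrix is recovered exactly, yet noise of vanishing spectral norm can rotate the estimate by a fixed angle as the dimension grows.
\item {\bf An optimal price.} The ratio $2$ keeps the exact recovery threshold of MTFA and uniquely maximizes the $\sin\Theta$ threshold. The resulting estimator needs no tuning and no assumption on the condition number (Theorem \ref{stat}).
\item {\bf Sharp constants for Soft-Impute.} We supply the theorem left open in \cite{LS}, for semi-definite and indefinite signals (Theorems \ref{stable} and \ref{indef}). For arbitrary missing patterns we raise the constant $1/4$ of \cite{LLYW} to its optimal value $\sqrt2-1$ (Theorem \ref{pattern}).
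\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
Price ratio & Signal & Exact recovery & $\sin\Theta$ for all $\tau$\\\hline
$1$ (Soft-Impute) & $\bbS^p$ & $\sqrt2-1$ & $1/4$\\
$1$ (Soft-Impute) & $\bbS^p_+$ & $4/9$ & $(\sqrt5-1)/4$\\
$2$ & $\bbS^p_+$ & $1/2$ & $1/3$\\
$\infty$ (relaxed MTFA) & $\bbS^p_+$ & $1/2$ \cite{SCPW} & $0$
\end{tabular}
\caption{Sharp thresholds for the coherence $\hbar$.}
\end{table}

\section{Proposed Mathematical Program and its Properties}

Write $X=X_+-X_-$ for the positive and negative parts of $X\in\bbS^p$. For $1\le\theta<\infty$ define the convex penalty
\[
\Pi_\theta(X)=\tr X_++\theta\tr X_-=\max\{\ip{\Gamma,X}:-\theta I\preceq\Gamma\preceq I\}.
\]
For $\tau>0$ we consider
\begin{equation}\label{prog}
\minimize_{X\in\bbS^p}\ \tau\,\Pi_\theta(X)+\tfrac12\norm{\poff(\Sigma-X)}_F^2 .
\end{equation}
At $\tau=0$, program \eqref{prog} means minimizing $\Pi_\theta(X)$ subject to $\poff(X)=\poff(\Sigma)$. The case $\theta=1$ is Soft-Impute, and $\theta=\infty$ corresponds to relaxed MTFA. Put
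\[
\aex(\theta)=\begin{cases}\dfrac{4\theta}{(\theta+2)^2},&\theta\le2,\\[8pt] 1/2,&\theta\ge2,\end{cases}
\qquad\qquad
\asta(\theta)=\frac{\sqrt{4\theta+1}-1}{2(\theta+1)} .
\]

\begin{thm}[Exact recovery]\label{exact}
Let $W=0$ and $\tau=0$. If $L\in\bbS^p_+$ and $\hbar<\aex(\theta)$, then $L$ is the unique solution of \eqref{prog}. For every $\alpha>\aex(\theta)$, some positive semi-definite $L$ with $\hbar\le\alpha$ is not a solution.
\end{thm}

For the noisy problem, let $\hat L$ be a solution. Let $\hat U$ hold orthonormal eigenvectors for its $r$ eigenvalues of largest modulus, and put $\hat P=\hat U\hat U^\top$. Recall that $\norm{\sin\Theta(\hat U,U)}=\norm{\hat P-P}$. Let $\lambda$ be the smallest nonzero singular value of $L$, and set
\[
\eta=\theta\tau+\norm{\poff(W)} .
\]

\begin{thm}[$\sin\Theta$ Theorem]\label{stable}\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha<\asta(\theta)$. There is $C=C(\alpha,\theta)$ such that, for every $p$, every $L\in\bbS^p_+$ with $\hbar\le\alpha$, every $D$ and $W$, and every $\tau\ge0$, each solution of \eqref{prog} satisfies
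\[
\norm{\sin\Theta(\hat U,U)}\le C\eta/\lambda .
\]
If $C\eta\le\lambda$, then also $\norm{\hat L-L}\le C\eta$.
\item[(b)] Let $\alpha>\asta(\theta)$. There is $c=c(\alpha,\theta)>0$ with the following property. For all $\varepsilon>0$ and $\tau\ge0$ there are a dimension $p$, an orthogonal projection $L$ with $\hbar\le\alpha$, and a matrix $W$ with $\norm{\poff(W)}\le\varepsilon+\theta\tau$, such that \eqref{prog} has a unique solution and $\norm{\sin\Theta(\hat U,U)}\ge c$.
\end{enumerate}
\end{thm}

The constant in (a) does not depend on the dimension, the rank or the condition number. In (b) we have $\lambda=1$ and $\eta$ can be arbitrarily small, so no bound that tends to zero with $\eta/\lambda$ is possible.

\begin{cor}
The price $\theta=2$ is the only one that maximizes both thresholds. It gives $\aex=1/2$ and $\asta=1/3$.
\end{cor}

Indeed, $\asta(\theta)\le1/3$ rearranges to $(\theta-2)^2\ge0$.

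We briefly explain the formula for $\asta$. Let $a$ and $-b$ be the largest and smallest diagonal entries of $\hat L-L$, and let $q=1/(1+\theta)$. Optimality forces every coordinate vector to have weight at least $q$ on the nonpositive eigenspace of $\hat L$, and at least $1-q$ on the nonnegative one. Up to noise terms this gives
\[
qa\le\hbar\,b,\qquad(1-q-\hbar)\,b\le\hbar\,a .
\]
So a large error of one sign must be supported by an error of the other sign. This is impossible when $\hbar^2<q(1-q-\hbar)$, which is the condition $\hbar<\asta(\theta)$. Above the threshold we build a chain of errors, alternating in sign and decaying geometrically, that is sustained by a tiny perturbation at its far end. The proofs are in Appendix \ref{pf2}.

\begin{remark}
Like Proposition \ref{scpw}, these are worst-case statements, and we do not treat coherence exactly at a threshold. Part (b) rules out bounds that hold for all $\tau$. It does not rule out a higher threshold when $\tau$ is tuned to exceed the noise level.
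\end{remark}

\section{Statistical Guarantees}

Theorem \ref{stable} holds at $\tau=0$, so it yields an estimator without a regularization parameter. Consider
\[
Y=M+Z\in\bbR^{p\times n},
\]
where $M$ has rank $r$, left singular vectors $U$ and smallest nonzero singular value $\sigma_r$. The entries $Z_{ij}\sim N(0,\omega_i^2)$ are independent. Put $\omega_{\max}=\max_i\omega_i$ and $\omega_{\rm sum}^2=\sum_i\omega_i^2$.

\begin{thm}\label{stat}
Suppose $\norm U_{2,\infty}^2\le\alpha<\asta(\theta)$. For every $\tau\ge0$, any measurable solution of \eqref{prog} with input $\Sigma=YY^\top$ satisfies
\[
\mathrm E\norm{\sin\Theta(\hat U,U)}\le C(\alpha,\theta)\left(\frac{\omega_{\rm sum}+\sqrt r\,\omega_{\max}}{\sigma_r}+\frac{\sqrt n\,\omega_{\rm sum}\,\omega_{\max}+\tau}{\sigma_r^2}\right).
\]
\end{thm}

\begin{remark}
In the Gaussian factor model, the columns of $M$ are independent $N(0,L)$ vectors. If $n$ exceeds a constant multiple of $r$, then $\sigma_r^2\gtrsim n\lambda$ with high probability. Conditionally on such an $M$, the bound at $\tau=0$ is of order
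\[
\frac1{\sqrt n}\left(\frac{\omega_{\rm sum}+\sqrt r\,\omega_{\max}}{\sqrt\lambda}+\frac{\omega_{\rm sum}\,\omega_{\max}}{\lambda}\right).
\]
This is the minimax rate of Zhang, Cai and Wu \cite{ZCW}.
\end{remark}

\section{Proposed Algorithm}

For $\tau>0$, program \eqref{prog} fits the alternating scheme of \cite[Section 5.2]{LS}. The proximal map of $\tau\Pi_\theta$ sends $\sum_i\lambda_iu_iu_i^\top$ to
\[
\mathcal D_{\tau,\theta}\Big(\sum_i\lambda_iu_iu_i^\top\Big)=\sum_i\big[(\lambda_i-\tau)_+-(-\lambda_i-\theta\tau)_+\big]u_iu_i^\top ,
\]
and the iteration is
\[
L^{(k)}=\mathcal D_{\tau,\theta}\big(\poff(\Sigma)+\pdiag(L^{(k-1)})\big).
\]
This is the proximal gradient method with unit step for a smooth term whose gradient is $1$-Lipschitz. Hence the iterates converge to a solution \cite{CW}, with objective gap $O(1/k)$ \cite{BT}. In an implementation of Soft-Impute, choosing $\theta=2$ only doubles the threshold applied to negative eigenvalues. At $\tau=0$, \eqref{prog} is a semi-definite program.

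\section{Connections to Literature}

\subsection{MTFA and correlation matrices}

Replacing the constraint $X\succeq0$ by a multiple of $\tr X_-$ is the usual exact penalty device. On each eigenvalue, $\Pi_\theta$ is a multiple of the check function of quantile regression \cite{KB}. Theorem \ref{exact} shows that a small universal penalty already suffices for recovery.

Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW} prove Proposition \ref{scpw} by placing the range of $L$ in the kernel of a correlation matrix. Our proof is independent of theirs, and it gives the optimal bound on the norm of that matrix.

\begin{cor}\label{corr}
Every subspace of coherence less than $1/2$ lies in the kernel of a correlation matrix of spectral norm at most $3$. The constant $3$ cannot be lowered.
\end{cor}

\subsection{Soft-Impute and HeteroPCA}

The deterministic $\sin\Theta$ theorems for HeteroPCA \cite{ZCW} and Deflated-HeteroPCA \cite{ZC} require a coherence that shrinks with the condition number and with the rank, respectively; see \cite[Remark 11]{LS}. The hypothesis of \cite[Theorem 10]{LS} implies $\hbar<1/9$. With $\theta=2$, Theorem \ref{stable} requires only $\hbar<1/3$.

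Soft-Impute also makes sense for indefinite signals. There its threshold is lower, and the constants are explicit.

\begin{thm}\label{indef}
Let $\theta=1$ and $L\in\bbS^p$. If $\hbar<1/4$, then for all $D$, $W$ and $\tau\ge0$, each solution of \eqref{prog} satisfies
\[
\norm{\hat L-L}\le\frac{4\eta}{1-4\hbar},\qquad\norm{\sin\Theta(\hat U,U)}\le\frac{8}{1-4\hbar}\cdot\frac\eta\lambda .
\]
For every $\alpha>1/4$, the conclusion of Theorem \ref{stable}(b) holds with a symmetric $L$ whose nonzero eigenvalues are $\pm1$ in place of a projection.
\end{thm}

\subsection{Matrix completion with arbitrary missing entries}

Now let $L\in\bbR^{p\times n}$ be arbitrary, and let $P$ and $Q$ project onto its column and row spaces. Suppose the entries in a set $\Omega$ are missing. The theory for random $\Omega$ goes back to \cite{CR}; see \cite{Yan} for order-optimal sample sizes. For deterministic $\Omega$, define the missing leverage
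\[
\nu=\frac12\Big(\max_j\sum_{i:(i,j)\in\Omega}P_{ii}+\max_i\sum_{j:(i,j)\in\Omega}Q_{jj}\Big).
\]
For symmetric $L$ with a missing diagonal, $\nu=\hbar$.

\begin{thm}\label{pattern}
For every $H$ supported on $\Omega$,
\[
\norm{L+H}_*\ge\norm L_*+\big(1-(1+\sqrt2)\nu\big)\norm H_* .
\]
Hence, if $\nu<\sqrt2-1$, then $L$ is the unique completion of least nuclear norm.

Conversely, let $\alpha>\sqrt2-1$ and $k\in\mathbb N$. There are a symmetric $L$ with $k\hbar\le\alpha$ and a set $\Omega$ with $k$ entries in each row and column, such that $L$ is not a completion of least nuclear norm. For $k=1$ the set $\Omega$ is the diagonal.
\end{thm}

In the customary notation, $P_{ii}\le\mu_0r/p$ and $Q_{jj}\le\mu_0r/n$. Theorem \ref{pattern} allows any fraction below $(\sqrt2-1)/(\mu_0r)$ of each row and column to be erased, and this constant is optimal. The best earlier bound we know of is $1/(4\mu_0r)$, from Liu, Liu, Yuan and Wang \cite[Theorems 3.4 and 4.2]{LLYW}. They derive it from a hypothesis on relative condition numbers, which ours does not subsume. The results of \cite{CSPW,HKZ} address the harder problem in which the corrupted locations are unknown, and have more restrictive conditions.

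\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary Lemmas}

We have $\Pi_\theta(X)-\ip{\Gamma,X}=\ip{I-\Gamma,X_+}+\ip{\theta I+\Gamma,X_-}$. It follows that $\Gamma\in\partial\Pi_\theta(X)$ if and only if
\begin{equation}\label{subdiff}
-\theta I\preceq\Gamma\preceq I,\qquad\Gamma X_+=X_+,\qquad\Gamma X_-=-\theta X_- .
\end{equation}

\begin{lmm}\label{kkt}
For $\tau\ge0$, the solution set of \eqref{prog} is nonempty and convex. A matrix $\hat L$ is a solution if and only if some $\Gamma\in\partial\Pi_\theta(\hat L)$ satisfies
\[
\pdiag(\Gamma)=0,\qquad\poff(\Sigma-\hat L)=\tau\Gamma .
\]
If, in addition, all diagonal entries of $(I-\Gamma)(\theta I+\Gamma)$ are positive, the solution is unique.
\end{lmm}

\begin{proof}
The problem is convex, and coercive because $\Pi_\theta\ge\norm\cdot_*$. The display is its first order condition, both for $\tau>0$ and for $\tau=0$.

All solutions have the same off-diagonal part, by strict convexity of the squared norm or by the constraint. They therefore have the same penalty. If $\hat L+H$ is a solution, then $H$ is diagonal and $\ip{\Gamma,\hat L+H}=\Pi_\theta(\hat L)=\Pi_\theta(\hat L+H)$. Thus $\Gamma$ is also a subgradient at $\hat L+H$. By \eqref{subdiff}, the matrix $(I-\Gamma)(\theta I+\Gamma)$ annihilates both solutions, and hence annihilates $H$. Reading the diagonal of this product gives $H=0$.
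\end{proof}

Under \eqref{model}, every solution thus has the form
\begin{equation}\label{split}
\hat L=L+\Delta+N,\qquad\Delta\text{ diagonal},\qquad N=\poff(W)-\tau\Gamma,\qquad\norm N\le\eta .
\end{equation}
The next bound is standard.

\begin{lmm}\label{dk}
Let $E=\norm{\hat L-L}$ and $\hat R=I-\hat P$. Then $\norm{\hat RL}\le2E$ and $\norm{\hat P-P}=\norm{\hat RP}\le2E/\lambda$.
\end{lmm}

\begin{proof}
The norm $\norm{\hat R\hat L}$ is the $(r+1)$st singular value of $\hat L$, which is at most $E$. This gives the first bound. For the second, write $\hat RP=\hat RLL^\dagger$, where $L^\dagger$ is the pseudoinverse.
\end{proof}

Our counterexamples use the following structure. A \emph{ladder} is a partition of the coordinates into levels $0,\dots,K$, together with disjoint pairs of coordinates called rungs. A rung of type $j$ has its first coordinate in level $j$ and its second in level $j+1$. Coordinates in no rung are \emph{free}. A symmetric matrix is \emph{adapted} if it is a direct sum of $2\times2$ blocks on the rungs and scalars on the free coordinates. Its \emph{level means} are the averages of its diagonal over the levels.

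\begin{lmm}\label{ladder}
For an adapted $A$ there is an orthogonal $O$, block diagonal with respect to the levels, such that each diagonal entry of $OAO^\top$ equals the corresponding level mean of $A$. If all level sizes are powers of two, one $O$ works for all adapted matrices.
\end{lmm}

\begin{proof}
By the Schur--Horn theorem \cite{Horn}, every real symmetric matrix is orthogonally similar to one with constant diagonal. Apply this on each level. For the second claim, use a normalized Hadamard matrix on each level. The restriction of $A$ to a level is diagonal, and all entries of a Hadamard matrix have the same square.
\end{proof}

\subsection{Section 2}\label{pf2}

\subsubsection{Proof of Theorem \ref{exact}}

For $L\succeq0$, \eqref{subdiff} gives $\partial\Pi_\theta(L)=\{I-M:0\preceq M\preceq(1+\theta)R\}$. The directional derivative of $\Pi_\theta$ at $L$ is therefore
\[
g(H)=\max_M\ip{I-M,H}=\tr H+(1+\theta)\tr(RHR)_- .
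\]

\emph{Recovery.} For $\theta\ge2$ we have $\Pi_\theta\ge\Pi_2$, with equality at $L$. So assume $\theta\le2$. By convexity it suffices to show that $g(H)>0$ for each diagonal $H\ne0$. Let $A=\{i:H_{ii}<0\}$, and let $B$ be its complement. If $A$ is empty, then $g(H)\ge\tr H>0$.

Otherwise we choose $M$ according to the angles between the kernel of $L$ and the coordinate subspace of $B$, in the spirit of \cite{Hal}. Write $R=VV^\top$ with $V^\top V=I$. Split the rows of $V$ into $V_A$ and $V_B$, so that $V_A^\top V_A+V_B^\top V_B=I$. Define
\[
\phi(c)=\min\{1+\theta,1/c\}\quad(0\le c\le1),\qquad M=V\phi(V_B^\top V_B)V^\top ,
\]
with $\phi(0)=1+\theta$. Then $0\preceq M\preceq(1+\theta)R$. The identity $Z\psi(Z^\top Z)Z^\top=ZZ^\top\psi(ZZ^\top)$ holds for every matrix $Z$ and function $\psi$. It gives
\[
M_{BB}=R_{BB}\,\phi(R_{BB})\preceq I,\qquad M_{AA}=(I-P_{AA})\,\phi(P_{AA}).
\]
For $0\le c\le1$,
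\[
(1-c)\phi(c)\ge1+\theta-\tfrac14(\theta+2)^2c .
\]
When $\phi(c)=1+\theta$, this follows from $(\theta+2)^2\ge4(1+\theta)$. When $\phi(c)=1/c$, it is the AM--GM inequality $1/c+\frac14(\theta+2)^2c\ge\theta+2$. Hence
\[
M_{ii}\ge1+\theta-\tfrac14(\theta+2)^2\hbar>1\quad(i\in A),\qquad M_{ii}\le1\quad(i\in B).
\]
It follows that $g(H)\ge\sum_i(1-M_{ii})H_{ii}>0$.

\emph{Sharpness.} Take integers $1\le k\le m$ and $c\in(0,1)$. By the Schur--Horn theorem there is $V\in\bbR^{m\times k}$ with orthonormal columns and all squared row norms equal to $k/m$. Put
\[
U=\begin{pmatrix}\sqrt c\,V\\ \sqrt{1-c}\,I_k\end{pmatrix},\qquad L=UU^\top,\qquad H=(-cI_m)\oplus(1-c)I_k .
\]
Then $\hbar=\max\{ck/m,1-c\}$. The kernel of $L$ is the orthogonal sum of $\{(x,0):V^\top x=0\}$ and $\{(\sqrt{1-c}\,Vy,-\sqrt c\,y):y\in\bbR^k\}$. The matrix $RHR$ equals $-cI$ on the first space and $0$ on the second. Therefore
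\begin{equation}\label{gex}
g(H)=-cm+(1-c)k+(1+\theta)c(m-k)=\theta cm+\big(1-(\theta+2)c\big)k .
\end{equation}

If $\theta<2$, take $c=2/(\theta+2)$ and $k/m$ slightly above $\theta c$, which is less than $1$. Then $g(H)=\theta cm-k<0$. Since $1-c\le\theta c^2=\aex(\theta)$, the coherence is as close to $\aex(\theta)$ as we wish. If $\theta\ge2$, take $k=m=1$ and $c$ slightly above $1/2$. Then $\hbar=c$ and $g(H)=1-2c<0$. In both cases $L$ is not a solution. \hfill$\square$

\subsubsection{Proof of Theorem \ref{stable}(a)}

Let $q=1/(1+\theta)$. The number $\asta(\theta)$ is the positive root of $x^2=q(1-q-x)$. Fix $\beta\in(\alpha,\asta(\theta))$ and put $q'=1-q-\beta$. Then $q'>0$ and $\kappa:=(\beta^2/(qq'))^{1/4}<1$. Set
\[
C_1=\frac{9}{(1-\kappa)^2\min(q,q')},\qquad C_0=2(C_1+1),\qquad\epsilon=\min\Big\{\frac{\beta-\alpha}2,\frac1{8C_1}\Big\}.
\]

\emph{Step 1. A solution with $E:=\norm{\hat L-L}\le\epsilon\lambda$ satisfies $E\le C_0\eta$.}

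Use the decomposition \eqref{split}. By Weyl's inequality, $\hat P$ projects onto eigenvectors of $\hat L$ with positive eigenvalues. By Lemma \ref{dk},
\[
\hat P_{ii}\le\alpha+2\epsilon\le\beta,\qquad\norm{\hat RL\hat R}\le\norm{\hat RL}\,\norm{P\hat R}\le4\epsilon E .
\]
Thus $G=\hat R\hat L\hat R$ and $G_0=\hat R\Delta\hat R$ satisfy
\[
\norm{G-G_0}\le\delta:=\eta+4\epsilon E .
\]
Let $a=\norm{\Delta_+}$, $b=\norm{\Delta_-}$ and $m=\max(a,b)$. We claim that $m\le C_1\delta$. We may assume $\delta<m$.

Let $f(t)=(a-t)(b+t)$, so that $f(\Delta)\succeq0$. We have
\[
\norm{f(G_0)-f(G)}\le|a-b|\,\delta+(\norm G+\norm{G_0})\,\delta\le4m\delta .
\]
Hence, for $y$ in the range of $\hat R$,
\begin{equation}\label{leak}
\begin{aligned}
\norm{\hat P\Delta y}^2=\norm{\Delta y}^2-\norm{G_0y}^2&=y^\top f(G_0)y-y^\top f(\Delta)y\\
&\le y^\top f(G)y+4m\delta\norm y^2 .
\end{aligned}
\end{equation}
Put $T=\sqrt{\beta(ab+4m\delta)}+\delta$. We show that
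\begin{equation}\label{two}
a\sqrt q\le T,\qquad b\sqrt{q'}\le T .
\end{equation}

For the first inequality, assume $a>0$, and let $e$ be a coordinate vector with $\Delta e=ae$. Let $S$ be the spectral projection of $\hat L$ for $(-\infty,0]$. Its range lies in that of $\hat R$, and $G=\hat L$ on it. Put $x=Se$. By \eqref{subdiff}, $\Gamma\succeq I-(1+\theta)S$. Since $e^\top\Gamma e=0$, this gives $\norm x^2\ge q$.

Let $y=(aI-G)^{-1}x$, with the inverse taken on the range of $S$. As $G\preceq0$ there,
\[
\norm y\le\norm x/a,\qquad y^\top f(G)y=x^\top(bI+G)(aI-G)^{-1}x\le(b/a)\norm x^2 .
\]
Using $\Delta e=ae$, the identity $\Delta y=\hat P\Delta y+G_0y$, and \eqref{leak}, we get
\begin{align*}
\norm x^2=e^\top(\Delta-G)y&=e^\top\hat P\Delta y+e^\top(G_0-G)y\\
&\le\sqrt\beta\,\norm{\hat P\Delta y}+\delta\norm y\le T\norm x/a .
\end{align*}
This proves the first inequality in \eqref{two}.

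For the second, assume $b>0$ and take a coordinate vector with $\Delta e=-be$. Write the spectral projection of $\hat L$ for $[0,\infty)$ as $\hat P+S$, and put $x=Se$. Now $\Gamma\preceq(1+\theta)(\hat P+S)-\theta I$, so $\norm x^2\ge1-q-\beta=q'$. Take $y=(bI+G)^{-1}x$ on the range of $S$, where $G\succeq0$. Then
\[
\norm y\le\norm x/b,\qquad y^\top f(G)y\le(a/b)\norm x^2,\qquad\norm x^2=e^\top(G-\Delta)y .
\]
The same estimate gives $\norm x^2\le T\norm x/b$, which completes \eqref{two}.

By \eqref{two}, $\sqrt{\beta ab}\le\kappa T$. Hence $T\le\kappa T+3\sqrt{m\delta}$, and
\[
m^2\le T^2/\min(q,q')\le C_1m\delta .
\]
This proves the claim. Finally,
\[
E\le m+\eta\le(C_1+1)\eta+4C_1\epsilon E\le(C_1+1)\eta+E/2 .
\]

\emph{Step 2. If $C_0\eta<\epsilon\lambda$, every solution satisfies $E\le C_0\eta$.}

For $t\in[0,1]$, let $\mathcal S_t$ be the solution set for input $L+tW$ and parameter $t\tau$. Each $X\in\mathcal S_t$ has $\Pi_\theta(X)\le\Pi_\theta(L+tW)$. The conditions of Lemma \ref{kkt} are closed in $(t,X,\Gamma)$, and $\Gamma$ is bounded. So the set $\{(t,X):X\in\mathcal S_t\}$ is compact.

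By Step 1, each of its points satisfies either $\norm{X-L}\le C_0\eta$ or $\norm{X-L}\ge\epsilon\lambda$. The projections of these two parts to $[0,1]$ are closed and cover the interval. They are disjoint, because each $\mathcal S_t$ is convex and hence connected. Since $\hbar<1/3<\aex(\theta)$, Theorem \ref{exact} gives $\mathcal S_0=\{L\}$. The first projection is therefore nonempty, and so it is all of $[0,1]$. Taking $t=1$ proves Step 2.

Now put $C=2C_0/\epsilon$. If $C\eta\le\lambda$, Step 2 and Lemma \ref{dk} give both bounds. Otherwise $\norm{\sin\Theta(\hat U,U)}\le1<C\eta/\lambda$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{stable}(b)}\label{lower}

\emph{Parameters.} Again let $q=1/(1+\theta)\le1/2$. Fix $\beta$ with $\asta(\theta)<\beta<\min(\alpha,1/2)$, so that $q(1-q-\beta)<\beta^2$. We can then choose
\[
f_+\in(q+\beta,1),\qquad f_-\in(1-q,1)
\]
so that the positive numbers $\rho_\pm=f_\pm/\beta-1$ satisfy $\rho_+\rho_-<1$.

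Given a small $d_0>0$, define $d_{j+1}=-\rho_jd_j$. Here $(f_j,\rho_j)$ is $(f_+,\rho_+)$ if $d_j>0$, and $(f_-,\rho_-)$ if $d_j<0$. Then $d_j\to0$, and $\bar d:=\sup_j|d_j|=d_0\max(1,\rho_+)$. Let $B$ be a large power of two. Below, $o(1)$ refers to $d_0\to0$ and $B\to\infty$. It is uniform in $j$, in the height $K$ of the ladder, and in the numbers $\zeta_j\in[-\theta,1]$ introduced next.

\emph{Blocks.} For $t>0$, the vectors $x=(\sqrt{1+t},\sqrt{\rho_jt})$ and $y=(\sqrt t,\sqrt{\rho_j(1+t)})$ satisfy $xx^\top-yy^\top=\diag(1,-\rho_j)$. Put
\[
(L_j,\hat L_j)=\begin{cases}|d_j|\,(yy^\top,\ xx^\top),&d_j>0,\\ |d_j|\,(xx^\top,\ yy^\top),&d_j<0,\end{cases}
\]
with $t=t_j$ chosen so that $\norm{L_j}=1$. Then $L_j$ is a rank one projection, and
\[
\hat L_j-L_j=\diag(d_j,d_{j+1}).
\]
Let $\hat P_j$ project onto the range of $\hat L_j$. Since $\inf_jt_j\to\infty$ as $d_0\to0$, the $(1,1)$ entries of $L_j$ and $\hat P_j$ both equal
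\[
1/(1+\rho_j)+o(1)=\beta/f_j+o(1).
\]
For $\zeta_j\in[-\theta,1]$, the matrix $\Gamma_j=\hat P_j+\zeta_j(I-\hat P_j)$ lies in $\partial\Pi_\theta(\hat L_j)$.

\emph{The ladder.} Give level $j$ exactly $B^{j+1}$ coordinates, for $0\le j\le K$. Use $\lfloor f_jB^{j+1}\rfloor$ rungs of type $j$, for $j<K$. Second coordinates of rungs fill at most a fraction $1/B$ of any level, so the rungs fit when $B$ is large. Define adapted matrices as follows.
\begin{itemize}
\item On a rung of type $j$, let $(L,\hat L,\Gamma)=(L_j,\hat L_j,\Gamma_j)$.
\item On a free coordinate of level $j<K$, let $(L,\hat L,\Gamma)=(0,d_j,\gamma_j)$. Here $\gamma_j=1$ if $d_j>0$, and $\gamma_j=-\theta$ if $d_j<0$.
\item On a free coordinate of level $K$, let $(L,\hat L,\Gamma)=(0,0,\zeta_K)$.
\end{itemize}
Then $L$ is an orthogonal projection and $\Gamma\in\partial\Pi_\theta(\hat L)$. Moreover $\hat L=L+\Delta+W_0$, where $\Delta$ equals $d_jI$ on level $j$ and $\norm{W_0}=|d_K|$.

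The level means of $L$ are $\beta+o(1)$ for $j<K$, and $o(1)$ for $j=K$. For $j<K$, the level mean of $\Gamma$ depends only on $\zeta_{j-1}$ and $\zeta_j$, and equals
\[
\beta+\zeta_j(f_j-\beta)+(1-f_j)\gamma_j+o(1).
\]
At the endpoints, its main term takes the values
\[
\begin{array}{c|cc}
&\zeta_j=-\theta&\zeta_j=1\\\hline
d_j>0&1-(1+\theta)(f_+-\beta)<0&1>0\\
d_j<0&(1+\theta)\beta-\theta<0&(1+\theta)f_--\theta>0 .
\end{array}
\]
On level $K$ the mean is $\zeta_K+o(1)$, which also changes sign.

Fix $d_0$ and $B$, independently of $K$, so that these signs persist, all level means of $L$ are at most $\alpha$, and $\bar d<1/2$. By the intermediate value theorem, choose $\zeta_0,\dots,\zeta_K\in(-\theta,1)$ in turn so that all level means of $\Gamma$ vanish.

The matrix $(I-\Gamma)(\theta I+\Gamma)$ is adapted and positive semi-definite. On a rung of type $j$ it equals $(1-\zeta_j)(\theta+\zeta_j)(I-\hat P_j)$, whose diagonal entries are positive. Every level meets a rung, so all its level means are positive.

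\emph{Conclusion.} Conjugate all matrices by the common $O$ of Lemma \ref{ladder}, keeping their names. This leaves $\Delta$ unchanged. Now $\hbar\le\alpha$, the diagonal of $\Gamma$ is zero, and the diagonal of $(I-\Gamma)(\theta I+\Gamma)$ is positive. Put $W=W_0+\tau\Gamma$. Then $\poff(\Sigma-\hat L)=\tau\Gamma$, so $\hat L$ is the unique solution by Lemma \ref{kkt}. For large $K$,
\[
\norm{\poff(W)}\le2|d_K|+\theta\tau\le\varepsilon+\theta\tau .
\]
Each rung contributes one eigenvalue of $\hat L$ of modulus at least $1-\bar d$. All other eigenvalues have modulus at most $\bar d$. Hence $\hat P$ is the conjugated direct sum of the $\hat P_j$, and
\[
\norm{\hat P-P}\ge\norm{\hat P_0-L_0}=:c .
\]
This number does not depend on $K$ or $\tau$. It is positive because $x$ and $y$ are not parallel. \hfill$\square$

\subsection{Section 3}

\subsubsection{Proof of Theorem \ref{stat}}

Let $M=U\Lambda V^\top$ be the compact singular value decomposition. We use the decomposition of $YY^\top$ from \cite{ZC,LS}. It is \eqref{model} with signal
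\[
\dot L=(U\Lambda+ZV)(U\Lambda+ZV)^\top,
\]
diagonal part $D=(n-r)\diag(\omega_i^2)$, and $W=Z(I-VV^\top)Z^\top-D$.

Fix $\beta\in(\alpha,\asta(\theta))$ and let $\xi=\norm{ZV}/\sigma_r$. Suppose first that $\xi\le(\beta-\alpha)/2$, which is less than $1/2$. Then $\dot L$ has rank $r$, and its nonzero eigenvalues are at least $\sigma_r^2/4$. Its range is within $\sin\Theta$ distance $\xi/(1-\xi)\le2\xi$ of that of $U$, so its coherence is at most $\beta$. Theorem \ref{stable}(a) and $\norm{\poff(W)}\le2\norm W$ give
\[
\norm{\sin\Theta(\hat U,U)}\le C\big(\xi+(\tau+\norm W)/\sigma_r^2\big).
\]
After enlarging $C$, this also holds when $\xi>(\beta-\alpha)/2$.

The columns of $ZV$ are independent $N(0,\diag(\omega_i^2))$ vectors, and $W$ is a centered sum of $n-r$ outer products of independent vectors with this law. The Chevet--Gordon inequality \cite{Gor} and the covariance bound of \cite{KL} state that
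\[
\mathrm E\norm{ZV}\le\omega_{\rm sum}+\sqrt r\,\omega_{\max},\qquad\mathrm E\norm W\le C'\big(\sqrt n\,\omega_{\rm sum}\omega_{\max}+\omega_{\rm sum}^2\big),
\]
with $C'$ universal. If $\omega_{\rm sum}\le\sigma_r$, then $\omega_{\rm sum}^2/\sigma_r^2\le\omega_{\rm sum}/\sigma_r$, and the theorem follows. Otherwise it is trivial. \hfill$\square$

\subsection{Section 5}

\subsubsection{Proof of Corollary \ref{corr}}

Let $L$ be the projection onto the subspace, and let $W=0$ and $\tau=0$. By Lemma \ref{kkt} and \eqref{subdiff}, $L$ is a solution if and only if some correlation matrix $I-\Gamma$ of norm at most $1+\theta$ annihilates it. Theorem \ref{exact} with $\theta=2$ gives the bound. The same theorem gives sharpness, since $\aex(\theta)<1/2$ for $\theta<2$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{indef}}

\emph{Upper bound.} Use \eqref{split}, and assume $m=\norm\Delta>0$. For $\theta=1$ we may change the signs of all matrices. So assume $\Delta e=me$ for a coordinate vector $e$. Let $w=Re/(e^\top Re)$. Then $Lw=0$ and $w=e+v$, where
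\[
v\perp e,\qquad\norm w^2\le\frac1{1-\hbar},\qquad\norm v^2\le\frac\hbar{1-\hbar}<1 .
\]
Also $\Delta w=m(e+\tilde v)$, with $\tilde v\perp e$ and $\norm{\tilde v}\le\norm v$.

The matrix $A=I-\Gamma$ satisfies $0\preceq A\preceq2I$, $e^\top Ae=1$ and $A\hat L=-2\hat L_-\preceq0$. Since $\hat Lw=(\Delta+N)w$,
\begin{equation}\label{up}
m\,(e+v)^\top A(e+\tilde v)\le-w^\top ANw\le\frac{2\eta}{1-\hbar}.
\end{equation}
Put $x=(v+\tilde v)/2$ and $y=(v-\tilde v)/2$, so that $\norm x^2+\norm y^2\le\norm v^2$. By the Cauchy--Schwarz inequality for $A$,
\[
(e+x)^\top A(e+x)\ge\big(e^\top A(e+x)\big)^2=(1-e^\top\Gamma x)^2\ge(1-\norm x)^2 .
\]
Using $(1-s)^2+2s^2\ge2/3$, we obtain
\begin{align*}
(e+v)^\top A(e+\tilde v)&=(e+x)^\top A(e+x)-y^\top Ay\\
&\ge(1-\norm x)^2+2\norm x^2-2\norm v^2\ge\frac23-\frac{2\hbar}{1-\hbar}=\frac{2(1-4\hbar)}{3(1-\hbar)} .
\end{align*}
With \eqref{up} this gives $m\le3\eta/(1-4\hbar)$. Both bounds now follow from $\norm{\hat L-L}\le m+\eta$ and Lemma \ref{dk}.

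\emph{Sharpness.} Repeat Appendix \ref{lower} with $\theta=1$ and $1/4<\beta<\min(\alpha,1/2)$. Choose $f_+=f_-\in(1/2,2\beta)$, so that $\rho_+=\rho_-<1$. Where $d_j<0$, keep the blocks as they were. Where $d_j>0$, use the negatives of the blocks $L_j,\hat L_j,\Gamma_j$ built for $-d_j$.

Then $\hat L_j-L_j=\diag(d_j,d_{j+1})$ still holds. Also $\Gamma_j\in\partial\Pi_1(\hat L_j)$, because $\Pi_1$ is even. On a level $j<K$ with $d_j>0$, the main term of the mean of $\Gamma$ is the negative of the one for $d_j<0$, so it still changes sign. The rest of the proof is unchanged, with the projections $P=L^2$ and $L_j^2$ used to compute the coherence and the angle. \hfill$\square$

\subsubsection{Proof of Theorem \ref{pattern}}

Let $L=U\Lambda V^\top$ be the compact singular value decomposition, and write $P^\perp=I-P$ and $Q^\perp=I-Q$. By \cite{Wat}, the directional derivative of the nuclear norm at $L$ is
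\begin{equation}\label{gnuc}
g(H)=\ip{UV^\top,H}+\norm{P^\perp HQ^\perp}_*\ge\norm{P^\perp HQ^\perp}_*-\norm{PHQ}_* .
\end{equation}
By convexity, $\norm{L+H}_*\ge\norm L_*+g(H)$. The stated inequality is therefore a consequence of the next two steps. Put
\[
m=\tfrac12\tr\big(P(HH^\top)^{1/2}\big)+\tfrac12\tr\big(Q(H^\top H)^{1/2}\big).
\]

\emph{Step 1. For every $H$, $\ \norm{P^\perp HQ^\perp}_*-\norm{PHQ}_*\ge\norm H_*-(1+\sqrt2)m$.}

For $A,B\succeq0$ let $F(A,B)=\norm{A^{1/2}B^{1/2}}_*$. We use the Fuchs--van de Graaf inequalities \cite{FG} in the unnormalized form
\begin{equation}\label{fvdg}
\tr(A+B)-2F(A,B)\le\norm{A-B}_*\le\sqrt{(\tr(A+B))^2-4F(A,B)^2}.
\end{equation}
The left one follows from the Powers--St{\o}rmer inequality $\norm{A^{1/2}-B^{1/2}}_F^2\le\norm{A-B}_*$ \cite{PS}. For the right one, let $S=A^{1/2}$ and $T=B^{1/2}O$, with $O$ orthogonal and $\ip{S,T}=F(A,B)$. Then $A-B$ is the symmetric part of $(S-T)(S+T)^\top$. Its nuclear norm is thus at most $\norm{S-T}_F\norm{S+T}_F$.

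From the singular value decomposition, write $H=XY^\top$ with
\[
X^\top X=Y^\top Y=:J,\qquad XX^\top=(HH^\top)^{1/2},\qquad YY^\top=(H^\top H)^{1/2}.
\]
Let $A=X^\top PX$ and $B=Y^\top QY$. Then $\tr(A+B)=2m$ and $\tr J=\norm H_*$. Polar decompositions of $PX$, $QY$, $P^\perp X$ and $Q^\perp Y$ give
\[
F_1:=\norm{PHQ}_*=F(A,B),\qquad F_2:=\norm{P^\perp HQ^\perp}_*=F(J-A,J-B).
\]
The pairs $(A,B)$ and $(J-A,J-B)$ have the same difference up to sign. Apply the left side of \eqref{fvdg} to the second pair and the right side to the first. This yields
\[
\norm H_*-m-F_2\le\tfrac12\norm{A-B}_*\le\sqrt{m^2-F_1^2}\le\sqrt2\,m-F_1 ,
\]
which is Step 1.

\emph{Step 2. If $H$ is supported on $\Omega$, then $m\le\nu\norm H_*$.}

Take numbers $\ell_i>P_{ii}$, and let $s=\max_j\sum_{i:(i,j)\in\Omega}\ell_i$. If $G$ is supported on $\Omega$, the Cauchy--Schwarz inequality in each column gives $\norm{G^\top x}^2\le s\sum_{i,j}G_{ij}^2x_i^2/\ell_i$ for all $x$. Writing $G_i$ for the $i$th row, this says
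\begin{equation}\label{rows}
GG^\top\preceq s\,\diag\big(\norm{G_i}^2/\ell_i\big).
\end{equation}
Apply \eqref{rows} to $H$. The square root is operator monotone, so
\[
\tr\big(P(HH^\top)^{1/2}\big)\le\sqrt s\sum_i\sqrt{\ell_i}\,\norm{H_i}=\sqrt s\,\ip{G,H},
\]
where $G$ is $H$ with each nonzero row rescaled to length $\sqrt{\ell_i}$. By \eqref{rows} again, $\norm G\le\sqrt s$. The right side is therefore at most $s\norm H_*$. Let $\ell_i\downarrow P_{ii}$, and average with the same bound for $H^\top$ and $Q$.

\emph{Sharpness.} First let $k=1$. Put $\rho=\sqrt2-1$, which satisfies $(1+\rho^2)/(1+\rho)=2\rho$. Take a ladder with $n_j=\lceil n\rho^{-j}\rceil$ rungs of type $j$ for $0\le j<K$, and set $n_{-1}=n_K=0$. Let $u=(1,\sqrt\rho)/\sqrt{1+\rho}$. Let $L$ equal $(-1)^{j+1}uu^\top$ on rungs of type $j$, and $0$ on free coordinates.

The diagonal of $P=L^2$ sums to $\ell_j=(n_j+\rho n_{j-1})/(1+\rho)$ over level $j$. Give that level
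\[
m_j=\max\{0,\lceil\ell_j/\alpha\rceil-n_j-n_{j-1}\}
\]
free coordinates. Then all level means of $P$ are at most $\alpha$.

Let $H$ equal $(-\rho)^jI$ on level $j$. The quadratic form $\diag(1,-\rho)$ equals $1-\rho$ at $u$ and vanishes on $u^\perp$. So \eqref{gnuc} gives
\[
g(H)=\sum_{j=0}^K\rho^j\big(m_j-(1-\rho)n_j\big).
\]
Divide by $n$ and let $n\to\infty$. Each term with $0<j<K$ tends to $\max\{\rho-1,\,2\rho/\alpha-2\}$, which is negative because $\alpha>\rho$. The two remaining terms have limits at most $1/\alpha$. Hence $g(H)<0$ if $K$, and then $n$, is large.

Conjugate by the matrix $O$ that Lemma \ref{ladder} provides for $P$. This preserves $H$ and $g(H)$, and makes $\hbar\le\alpha$. Thus $\norm{L+tH}_*<\norm L_*$ for small $t>0$, with $H$ diagonal.

For general $k$, replace $L$ and $H$ by their Kronecker products with the $k\times k$ matrix whose entries all equal $1/k$. Let $\Omega$ be the union of the diagonal $k\times k$ blocks. All nuclear norms are unchanged, and the coherence is divided by $k$. \hfill$\square$

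\end{document}
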